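\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\theenumi)}

\def\bF{\mathbb{F}}
\def\bN{\mathbb{N}}
\def\bQ{\mathbb{Q}}
\def\bR{\mathbb{R}}
\def\bZ{\mathbb{Z}}
\def\cA{\mathcal{A}}
\def\cO{\mathcal{O}}
\def\cY{\mathcal{Y}}
\def\NN{\mathcal{NN}}
\def\Ba{{\boldsymbol{a}}}
\def\Bx{{\boldsymbol{x}}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{\Large\bfseries Memorization capacity of deep ReLU neural networks\\ with algebraic labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ReLU networks of width \(W\) and depth \(L\) can memorize \(N\) well-separated points with labels in \(\{1,\dots,N\}\) when \(W^2L^2\) is about \(N\), whereas arbitrary real labels require \(W^2L\gtrsim N\). We ask what happens for other finite label sets, and show that the answer depends on their arithmetic. Rational labels of polynomial height cost no more than integers. Algebraic labels of polynomial height and degree at most \(D\ge2\) obey a third law: when \(L\) is at most polynomial in \(W\), the capacity has order \(W^2L(1+\log_DL)\). For quadratic labels, we express the cost of an individual label set through the degree of the field it generates. In particular, the labels \(\sqrt1,\dots,\sqrt N\) require \(\Theta(N/\log^2N)\) parameters, and so does the linear spline through these values. The same law governs binary classification of the explicit points \(2^{-D^j}\).
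\end{abstract}

\section{Introduction}

Depth allows a neural network to do more with each of its weights, and memorization is one of the simplest settings in which this gain can be measured. An architecture memorizes a dataset \(\{(\Bx_i,y_i)\}_{i=1}^N\) if some choice of weights gives a function \(F\) with \(F(\Bx_i)=y_i\) for all \(i\). Memorizing networks are also basic tools in approximation theory, where they store tables of function values \cite{Yang2025}. We study how the cost of such a table depends on which numbers appear in it.

Two kinds of label sets are well understood. For arbitrary real labels, order \(N\) parameters are necessary and sufficient, which for width \(W\) and depth \(L\ge2\) means \(W^2L\asymp N\); see \cite{Yun2019} and \cite[Section~3]{YY}. For labels in \(\{1,\dots,C\}\) and \(\delta\)-separated inputs in the unit ball, far fewer parameters suffice. Park et al.\ \cite{Park2021} obtained about \(N^{2/3}\). Vardi et al.\ \cite{Vardi2022} obtained \(\cO(\sqrt{N\log N})\) when the dimension is fixed and \(C\) and \(\delta^{-1}\) are polynomial in \(N\). Yang and Yang \cite{YY} turned this into a width-depth trade-off, and proved that \(W^2L^2\asymp N\) is optimal when \(\log C\), \(\log\delta^{-1}\) and \(\log W\) all have order \(\log N\). Without separation, even binary labels require order \(N\) parameters \cite{Sontag1997,Siegel}.

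The difference between the two laws is attributed in \cite{YY} to the finiteness of the label set. However, \(\{1,\dots,C\}\) is a very special finite set. Converting it to another set of size \(C\) by interpolation costs order \(C\) parameters, and in the regime \(\log C\asymp\log N\) this can cancel the whole saving. For the label sets \(\{1,\frac12,\dots,\frac1N\}\) and \(\{\sqrt1,\dots,\sqrt N\}\), the results above only place the number of parameters between \(\sqrt{N\log N}\) and \(N\). Which finite label sets are as cheap as the integers, and what do the others cost? To our knowledge, this has not been studied.

We answer the question for algebraic labels of polynomial height. Suppose that \(L\) is at most polynomial in \(W\). For rational labels, the condition \(W^2L^2\gtrsim N\) remains sufficient. For labels of degree at most \(D\ge2\), the necessary and sufficient condition, up to constant factors in \(W\) and \(L\), is
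\begin{equation}\label{law}
W^2L\,(1+\log_DL)\gtrsim N.
\end{equation}
Thus one weight holds order \(L\) rational labels, order \(\log L\) quadratic irrationals, or a bounded number of generic reals. For an individual set \(\cY\) of at least \(N^\varepsilon\) labels of degree at most two, the necessary and sufficient conditions are
\begin{equation}\label{law2}
W^2L^2\gtrsim N\qquad\text{and}\qquad W^2L\log(2L)\gtrsim\min\{N,\ \log_2[\bQ(\cY):\bQ]\}.
\end{equation}

These statements concern exact memorization. If a polynomially small error is allowed, the labels can be rounded to rationals. Nevertheless, the law \eqref{law} is not tied to irrational labels or to exactness. It holds for the integer labels \(2^{D^j}\), \(0\le j<N\), with no relation between \(W\) and \(L\). For \(L\le2^W\), it also determines when the points \(2^{-D^j}\) can be shattered. Taking \(D=N\) gives an explicit binary dataset that requires \(\Omega(N)\) parameters. The hard datasets in \cite{Sontag1997,Siegel,YY} come from dimension or counting arguments, although those in \cite{Siegel,YY} are much better separated than ours.

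Our main technical contribution is the construction that gains the factor \(\log_DL\). Any \(k\) labels of degree at most \(D\) are polynomials of degree less than \(D^k\) in a single number \(\theta\). But once the activation pattern is fixed, a ReLU network is affine in the weights of each layer. Evaluating these polynomials directly takes about \(D^k\) copies of \(\theta\), which is worse than storing the \(k\) labels. We remove this obstacle by encoding many numbers \(\theta\) together, so that each is a product of weights in many disjoint ways. The encoding is a multiplicative version of the finite-geometry codes used in majority-logic decoding \cite{Rudolph1967}. The same property of disjoint recovery sets underlies batch codes and PIR codes \cite{IKOS2004,FVY2015}.

Our lower bounds adapt a counting method from algebraic complexity, due to Strassen \cite{Strassen1974} and Shoup and Smolensky \cite{SS1997}. Square roots of primes and doubly exponential sequences are classical hard instances there \cite[Chapter~9]{BCS}, and Kumar and Volk \cite{KV2021} applied the method to products of sparse matrices. Our constructions show that for ReLU networks the method is sharp, including its logarithmic factor.

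Section~\ref{sec:main} contains the constructions, Section~\ref{sec:opt} the lower bounds and their consequences, and Section~\ref{sec:con} some open questions. We write \([n]=\{1,\dots,n\}\), \(\one[\cdot]\) for an indicator, and \(p_k\) for the \(k\)-th prime. The notations \(A\lesssim B\) and \(A=\cO(B)\) mean \(A\le cB\) for a constant \(c\), and \(A\asymp B\) means \(A\lesssim B\lesssim A\).

\section{Main result}\label{sec:main}

Let \(\sigma(t)=\max\{t,0\}\). We denote by \(\NN(W,L)\) the class of maps computed by fully connected ReLU networks with \(L\) hidden layers, at most \(W\) neurons in each hidden layer, an affine output layer and arbitrary real weights. For fixed input and output dimensions and \(L\ge2\), the number of parameters has order \(W^2L\). A dataset is \emph{\(\delta\)-separated} if its inputs lie in the unit ball of \(\bR^d\) and have pairwise distances at least \(\delta\).

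Let \(\cA(D,H)\) be the finite set of real roots of nonzero integer polynomials with degree at most \(D\) and coefficients in \([-H,H]\). For a finite set \(\cY\) of algebraic numbers, put
\[
h(\cY)=\log_2[\bQ(\cY):\bQ].
\]

\begin{theorem}\label{thm:main}
Let \(N,W,L,D,H,d,\kappa\in\bN\) and \(\delta>0\) satisfy \(N,W\ge2\) and \(d,H,\delta^{-1}\le N^\kappa\). Consider a \(\delta\)-separated dataset with labels \(y_1,\dots,y_N\in\cA(D,H)\). Suppose that one of the following holds:
\begin{enumerate}
\item \(D=1\) and \(W^2L^2\ge N\lceil\log_WN\rceil\);
\item \(D\ge2\) and \(W^2L(1+\log_D\min\{W,L\})\ge N\);
\item \(D=2\), \(W^2L^2\ge N\lceil\log_WN\rceil\) and \(W^2L(1+\log_2\min\{W,L\})\ge h(\{y_1,\dots,y_N\})\).
\end{enumerate}
Then the dataset is memorized by a network of width \(\cO(W)\) and depth \(\cO(L)\). The constants depend only on \(\kappa\).
\end{theorem}

If \(L\) is at most polynomial in \(W\), then \(\log\min\{W,L\}\asymp\log L\), and \(W^2L^2\ge N\) implies \(\lceil\log_WN\rceil\asymp1\). Conditions (2) and (3) then give the sufficiency of \eqref{law} and \eqref{law2}. For doubly exponential sequences, much narrower networks gain the full factor \(\log_DL\).

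\begin{theorem}\label{thm:lac}
Let \(N,W,D\ge2\) and \(L\ge1\) be integers with \(W^2L(1+\log_DL)\ge N\). Networks of width \(\cO(W)\) and depth \(\cO(L)\) memorize
\begin{enumerate}
\item every \(\delta\)-separated dataset of size \(N\) with labels in \(\{2^{D^j}:0\le j<N\}\), provided that \(d,\delta^{-1}\le N^\kappa\);
\item every assignment of labels in \([N]\) to the points \(2^{-D^j}\), \(0\le j<N\), provided that \(L\le2^W\).
\end{enumerate}
The constants depend only on \(\kappa\in\bN\) in (1) and are absolute in (2).
\end{theorem}

\subsection{Constructive proof}

Fix \(W\ge2\). We use three elementary identities:
\begin{align}
v&=\sigma(v)-\sigma(-v),&&v\in\bR,\label{carry}\\
\one[a\ge0]&=\sigma(a+1)-\sigma(a),&&a\in\bZ,\label{test}\\
ev&=\sigma\bigl(v-V(1-e)\bigr)-\sigma\bigl(-v-V(1-e)\bigr),&&e\in\{0,1\},\ |v|\le V.\label{gate}
\end{align}
All quantities below range over bounded sets, so a suitable \(V\) always exists. Our networks run subnetworks one after another while carrying \(\cO(W)\) earlier results by \eqref{carry}. The depths add, and the constructions are nested only a bounded number of times. Hence \emph{every network in this section has width \(\cO(W)\)}, and we record only its depth.

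The memorizing network first maps \(\Bx_i\) to \(i\) and then produces \(y_i\) from \(i\). It is convenient to ask more of the second part. A \emph{multiplier} for a list \(y_1,\dots,y_n\) is a network \(G:\bR^2\to\bR\) such that
\[
G(i,v)=y_iv\qquad\text{for all }i\in[n],\ |v|\le1.
\]
Rescaling its input and output extends this to any bounded range of \(v\). Running two multipliers in succession gives a multiplier for the termwise sum or product of their lists.

\medskip
\textbf{Step 1: Integer lookups.} Put
\[
\lambda(n,T)=T+\frac{\sqrt{nT}}{W}.
\]
The next lemma is a special case of the main theorem of Yang and Yang.

\begin{lemma}\label{lem:lookup}
Let \(T\in\bN\) and \(n,d,\delta^{-1}\le W^T\). Every \(\delta\)-separated dataset of size \(n\) with integer labels in \([-W^T,W^T]\) is memorized with depth \(\cO(\lambda(n,T))\).
\end{lemma}

\begin{proof}
We may assume \(n\ge2\). Shift the labels into \([C]\) with \(C=2W^T+1\), and let \(R=10n^2\delta^{-1}\sqrt{\pi d}\). For \(S,T'\in\bN\) with \(S<n\), the case \(\gamma=1\) of \cite[Theorem~2.1]{YY} gives a memorizing network of depth \(3S(T'+3)+1\) and width
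\[
\max\left\{12\left\lceil\sqrt{\frac{n}{S^2(T'+3)}}\right\rceil+5,\ \
2^{\lceil\lceil\log_2(R+1)\rceil/T'\rceil+2}+2^{\lceil\lceil\log_2(C+1)\rceil/T'\rceil+2}+6\right\}.
\]
Since \(R,C\le W^{8T}\), it suffices to take \(T'=8T\) and \(S=\lceil\sqrt{n/T}/W\rceil\).
\end{proof}

Applied to the inputs \(i/n\), the lemma computes any function \([n]\to\bZ\cap[-W^T,W^T]\). We call this a \emph{lookup}. We also use the following result \cite[Lemma~4.2]{Yang2025}.

\begin{lemma}\label{lem:pwl}
A continuous piecewise linear function on a bounded interval with at most \(6W^2L\) breakpoints is the restriction of a function in \(\NN(6W+2,2L)\).
\end{lemma}

\textbf{Step 2: Real and rational multipliers.} We begin with a multiplier that spends one weight on each entry of the list.

\begin{lemma}\label{lem:table}
Every list of \(n\) real numbers has a multiplier of depth \(\cO(\lceil n/W^2\rceil)\).
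\end{lemma}

\begin{proof}
Pad the list with zeros and cut it into segments of length \(W^2\). For the segment \(y_{b+1},\dots,y_{b+W^2}\), put \(a=i-b-1\). Use \eqref{test} to compute
\[
e_s=\one[sW\le a<(s+1)W],\qquad e'_t=\one\Bigl[a-W\sum_sse_s=t\Bigr],\qquad0\le s,t<W.
\]
Next compute the \(W\) products \(e_sv\) by \eqref{gate}. A linear map gives the \(W\) numbers \(u_t=\sum_sy_{b+sW+t+1}\,e_sv\), and \eqref{gate} gives \(\sum_te'_tu_t\). This equals \(y_iv\) if \(i\) belongs to the segment, and zero otherwise. Each segment takes depth \(\cO(1)\), and we add the results.
\end{proof}

For rational lists, one stored reciprocal serves a whole block of denominators, as in Montgomery's simultaneous inversion \cite{Montgomery1987}.

\begin{lemma}\label{lem:rat}
Let \(n\le W^T\), and let \(a_i\in\bZ\) and \(b_i\in\bN\) satisfy \(|a_i|,b_i\le W^T\). Then the list \((a_i/b_i)_{i\in[n]}\) has a multiplier of depth \(\cO(\lambda(n,T))\).
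\end{lemma}

\begin{proof}
We first show that the map
\begin{equation}\label{division}
(Q,b,u)\longmapsto(Q/b)\,u,\qquad b\in\bN,\quad Q/b\in\{0,\dots,W^K-1\},
\end{equation}
can be computed with depth \(\cO(K)\) for bounded \(b\) and \(u\). Start with \(z=0\). For \(t=K-1,\dots,0\), compute \(e_s=\one[Q-sW^tb\ge0]\) for \(s\in[W-1]\), and update
\[
Q\leftarrow Q-W^t\sum_se_sb,\qquad z\leftarrow z+W^t\sum_se_su.
\]
Here \(\sum_se_s\) is the digit of \(W^t\) in the base-\(W\) expansion of the original quotient, so the final \(z\) is the required product. By \eqref{test} and \eqref{gate}, each round takes depth \(\cO(1)\).

Now cut \([n]\) into blocks of size \(S=\lceil\sqrt{n/T}/W\rceil\), the last possibly shorter. Let \(Q_j\) be the product of the denominators in block \(j\). Given \((i,v)\), look up \(a_i\), \(b_i\) and the block index \(j\). Two applications of Lemma~\ref{lem:table} give \(Q_j\) and \(v/Q_j\). Applying \eqref{division} to \((Q_j,b_i,v/Q_j)\) with \(K=ST\) gives \(v/b_i\). Finally, apply \eqref{division} to \((a_i+W^T,1,v/b_i)\) with \(K=T+2\), and subtract \(W^Tv/b_i\). The total depth is
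\[
\cO\bigl(\lambda(n,T)+n/(SW^2)+ST\bigr)=\cO(\lambda(n,T)).\qedhere
\]
\end{proof}

\textbf{Step 3: Algebraic multipliers.} The following lemma is the core of the construction. It makes high powers of \(M\) real numbers available, while the term \(M/W^2\) in the depth remains what it costs merely to store them. Its proof is given in Section~\ref{sec:powers}.

\begin{lemma}\label{lem:powers}
Let \(M\le n\le W^T\), \(r\le W\) and \(q\) be positive integers, and let \(\theta_1,\dots,\theta_M\) be nonzero reals. For each \(i\in[n]\), let \(j(i)\in[M]\), and let \(e_{i,1},\dots,e_{i,r}\) be nonnegative integers with sum at most \(q\). Then, for \((z_1,\dots,z_r)\) in any bounded set, the map
\[
(i,z_1,\dots,z_r)\longmapsto\bigl(z_1\theta_{j(i)}^{e_{i,1}},\dots,z_r\theta_{j(i)}^{e_{i,r}}\bigr)
\]
can be computed with depth \(\cO(M/W^2+q^2\lambda(n,T))\).
\end{lemma}

To apply it, we need a standard quantitative form of the primitive element theorem.

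\begin{lemma}\label{lem:prim}
Let \(D\ge2\), \(y_1,\dots,y_k\in\cA(D,H)\) and \(r=D^k\). There are a real \(\theta\ne0\), an integer \(Q\ne0\) and integers \(c_{i,t}\) such that
\[
y_i=\frac1Q\sum_{t=0}^{r-1}c_{i,t}\theta^t,\qquad|c_{i,t}|\le(2r^3H)^{4r^2},\qquad i\in[k].
\]
\end{lemma}

\begin{proof}
Let \(a_i\) be the leading coefficient of a polynomial witnessing \(y_i\in\cA(D,H)\). Then \(\alpha_i=a_iy_i\) is an algebraic integer. By Cauchy's root bound, its conjugates have modulus at most \(2H\). The field \(\bQ(\alpha_1,\dots,\alpha_k)\) has some degree \(m\le r\). Let \(\tau_1,\dots,\tau_m\) be its complex embeddings. The polynomial
\[
\prod_{\mu<\nu}\ \sum_{i=1}^kg_i\bigl(\tau_\mu(\alpha_i)-\tau_\nu(\alpha_i)\bigr)
\]
in \(g_1,\dots,g_k\) is nonzero and has degree less than \(r^2\), so it does not vanish at some \(g\in[r^2]^k\). The algebraic integer \(\theta=\sum_ig_i\alpha_i\) then has \(m\) distinct conjugates, all of modulus at most \(U=2r^3H\). If \(m=1\), take \(\theta=1\) instead. In both cases \(\theta\) is nonzero and generates the field.

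Write \(\alpha_i=\sum_{t<m}\beta_{i,t}\theta^t\) with \(\beta_{i,t}\in\bQ\). Taking traces gives the linear system
\[
\sum_{t<m}\Tr(\theta^{s+t})\,\beta_{i,t}=\Tr(\alpha_i\theta^s),\qquad0\le s<m.
\]
All these traces are integers of absolute value at most \(U^{2r}\). The determinant \(\Delta\) is the square of a nonzero Vandermonde determinant. By Cramer's rule, \(\Delta\beta_{i,t}\) is an integer of absolute value at most \(r!\,U^{2r^2}\le U^{3r^2}\). Take \(Q=\Delta a_1\cdots a_k\) and use \(H^k\le U^{r^2}\).
\end{proof}

\begin{lemma}\label{lem:alg}
Let \(D\ge2\), \(n,H\le W^T\), \(T\le\kappa'\log(2L)\) and
\[
n\le W^2L(1+\log_D\min\{W,L\}).
\]
Then every list of \(n\) elements of \(\cA(D,H)\) has a multiplier of depth \(\cO(L)\), with a constant depending only on \(\kappa'\).
\end{lemma}

\begin{proof}
Let \(k=\lfloor\frac1{10}\log_D\min\{W,L\}\rfloor\), so that \(n\le(11+10k)W^2L\). If \(k=0\), use Lemma~\ref{lem:table}. Otherwise, put \(r=D^k\le\min\{W,L\}^{1/10}\). Cut the list into \(M=\lceil n/k\rceil\le21W^2L\) groups of \(k\) numbers, padding the last with zeros. Apply Lemma~\ref{lem:prim} to each group. If \(i\) is in group \(j\), this gives
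\[
y_i=\frac1{Q_j}\sum_{t=0}^{r-1}c_{i,t}\theta_j^t,\qquad|c_{i,t}|\le W^{20r^2T},
\]
because \(2r^3H\le W^{5T}\).

Write \(\lambda=\lambda(n,T)\). Given \((i,v)\), compute the \(r\) numbers \(c_{i,t}v\) one after another by Lemma~\ref{lem:rat}. Each takes depth \(\cO(\lambda(n,20r^2T))=\cO(r^2\lambda)\). Apply Lemma~\ref{lem:powers} with exponents \(0,\dots,r-1\) and \(q=r^2\), and add the outputs to get \(Q_jy_iv\). Finally, look up \(j\) and multiply by \(1/Q_j\) using Lemma~\ref{lem:table}. The total depth is \(\cO(M/W^2+r^4\lambda)\). Since \(n\le W^2L\log_2(2L)\), we have \(\lambda\lesssim\sqrt L\log(2L)\). Hence \(r^4\lambda\lesssim L^{9/10}\log(2L)\lesssim L\).
\end{proof}

We now assemble these parts. In both proofs below, put \(T=\lceil(2\kappa+3)\log_WN\rceil\), taking \(\kappa=1\) for Theorem~\ref{thm:lac}(2). Since \(\log_2(2L)\le L\), every case of the two theorems has \(N\le W^2L^2\). Therefore
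\begin{equation}\label{Tbound}
T\lesssim\log(2L),\qquad\text{and}\qquad
\lambda(N,T)\lesssim\sqrt L\log(2L)\quad\text{if }N\le W^2L\log_2(2L).
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
We have \(N,d,\delta^{-1},5H^2\le N^{2\kappa+3}\le W^T\). Also \(\lambda(N,T)\lesssim L\), by \eqref{Tbound} in case (2), and by \eqref{Tbound} and the hypothesis on \(W^2L^2\) in cases (1) and (3). By Lemma~\ref{lem:lookup}, the map \(\Bx_i\mapsto i\) takes depth \(\cO(L)\). It remains to construct a multiplier of depth \(\cO(L)\) for \(y_1,\dots,y_N\), which we then evaluate at \(v=1\). Lemma~\ref{lem:rat} provides one in case (1), and Lemma~\ref{lem:alg} in case (2).

In case (3), the quadratic formula gives
\[
y_i=\alpha_i+\beta_i\sqrt{m_i},
\]
where \(m_i\le5H^2\) is a squarefree positive integer and \(\alpha_i,\beta_i\in\cA(1,3H)\). Lemma~\ref{lem:rat} handles the lists \((\alpha_i)\) and \((\beta_i)\), so we only need a multiplier for \((\sqrt{m_i})\).

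Let \(h=h(\{y_1,\dots,y_N\})\). By Kummer theory, \(h\) is the dimension of the \(\bF_2\)-space spanned by the \(m_i\) in \(\bQ^\times/(\bQ^\times)^2\). Choose a basis among the \(m_i\). As the \(m_i\) are squarefree, every prime dividing one of them divides a member of this basis. Put \(z=\lceil N^{1/4}\rceil\) and \(K=8\kappa+12\), so that \(m_i\le z^K\). Each \(m_i\) has at most \(K\) prime factors larger than \(z\). Hence the set \(\mathcal P\) of all such prime factors has at most \(Kh\) elements.

The remaining prime factors of \(m_i\) can be grouped greedily into at most \(K\) products in \((z,z^2]\) and one product in \([1,z]\). Thus \(\sqrt{m_i}\) is a product of \(K\) entries of the list \((\sqrt m)_{m\in\mathcal P\cup\{1\}}\) and \(K+1\) entries of the list \((\sqrt m)_{m\le z^2}\).

The first list lies in \(\cA(2,W^T)\) and has length at most \(\min\{Kh+1,W^T\}\). By Lemma~\ref{lem:alg} with \((K+1)L\) in place of \(L\), it has a multiplier of depth \(\cO(L)\). The second list has one by Lemma~\ref{lem:table}, because \(z^2\le4\sqrt N\le4WL\). For each of the \(2K+1\) factors in turn, look up its position from \(i\) and apply the corresponding multiplier. The total depth is \(\cO(L)\).
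\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lac}}]
Let \(k=1+\lfloor\frac1{10}\log_DL\rfloor\), \(M=\lceil N/k\rceil\le11W^2L\) and \(q=2D^{k-1}\le2L^{1/10}\). By \eqref{Tbound}, for any \(n\le N\) the depth in Lemma~\ref{lem:powers} is
\[
\cO\bigl(L+L^{7/10}\log(2L)\bigr)=\cO(L).
\]
Write each \(j\in\{0,\dots,N-1\}\) as \(j=(b-1)k+s\) with \(b\in[M]\) and \(0\le s<k\).

(1) Put \(\theta_b=2^{D^{(b-1)k}}\). Every label has the form \(\theta_b^{D^s}\) with \(D^s\le q\). Map \(\Bx_i\) to \(i\) by Lemma~\ref{lem:lookup}, and apply Lemma~\ref{lem:powers} with \(n=N\), \(r=1\) and \(z_1=1\).

(2) Put \(\theta_b=2^{-D^{(b-1)k}}\), so that the input is \(x=\theta_b^{D^s}\). The inputs with the same \(b\) are consecutive. Hence a piecewise linear function with at most \(2M\) breakpoints maps \(x\) to \(b\), and Lemma~\ref{lem:pwl} computes it with depth \(\cO(L)\). Since \(L\le2^W\), we have \(k\le W\). Also \(\sum_{t<k}D^t\le q\). Lemma~\ref{lem:powers} with \(n=M\) and \(r=k\) therefore computes from \(b\) all the numbers \(u_t=\theta_b^{D^t}\), \(0\le t<k\). We have \(u_t>x\) exactly when \(t<s\). So, for a sufficiently large constant \(V\),
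\[
s=\sum_{t<k}\Bigl(\sigma\bigl(V(u_t-x)\bigr)-\sigma\bigl(V(u_t-x)-1\bigr)\Bigr).
\]
This determines \(j\), and a lookup gives the label.
\end{proof}

\subsection{Proof of Lemma \ref{lem:powers}}\label{sec:powers}

\begin{proof}
Choose a prime \(p\) with \(q\le p\le2q\). Pad \(\theta_1,\dots,\theta_M\) with ones and cut it into \(m=\lceil M/p^2\rceil\) blocks of size \(p^2\). Index the entries of block \(a\) by the points of the affine plane, as \(\theta_{a,u}\) with \(u\in\bF_p^2\). Let \(\Omega\) be the set whose elements are the \(p^2\) points and the \(p^2\) nonvertical lines of this plane. For a point \(u\) and a line \(\ell\), define
\[
\mu_{a,u}=\theta_{a,u}^{-1},\qquad\mu_{a,\ell}=\prod_{u'\in\ell}\theta_{a,u'}.
\]
This encoding only doubles the length of a block. For \(u\in\ell\), let \(R(u,\ell)\subset\Omega\) consist of the line \(\ell\) and its \(p-1\) points other than \(u\). Then
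\begin{equation}\label{recover}
\prod_{\omega\in R(u,\ell)}\mu_{a,\omega}=\theta_{a,u}.
\end{equation}
There are \(p\) nonvertical lines through \(u\), and any two of them meet only in \(u\). Hence, for fixed \(u\), the \(p\) sets \(R(u,\ell)\) are pairwise disjoint.

For \(i\in[n]\), let \((a(i),u(i))\) be the position of \(\theta_{j(i)}\). Since \(\sum_te_{i,t}\le p\), we can give each \(t\in[r]\) exactly \(e_{i,t}\) of the sets \(R(u(i),\ell)\), using no set twice. Let \(\rho_\omega(i)=t\) if \(\omega\) belongs to a set given to \(t\), and let \(\rho_\omega(i)=0\) if there is no such \(t\). This is well defined by disjointness, and \eqref{recover} gives
\begin{equation}\label{schedule}
\prod_{\omega:\,\rho_\omega(i)=t}\mu_{a(i),\omega}=\theta_{j(i)}^{e_{i,t}},\qquad t\in[r].
\end{equation}

The network first looks up \(a(i)\). It then runs one stage for each \(\omega\in\Omega\), in any fixed order, while carrying \(i\), \(a(i)\) and \(z_1,\dots,z_r\). Stage \(\omega\) has three parts.
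\begin{enumerate}
\item Look up \(\rho_\omega(i)\). Using \eqref{test} and \eqref{gate}, compute the bits \(b_t=\one[\rho_\omega(i)=t]\) for \(t\in[r]\), and \(v=\sum_tb_tz_t\).
\item Compute \(v'=\mu_{a(i),\omega}\,v\) by Lemma~\ref{lem:table}, applied to the list \((\mu_{a,\omega})_{a\in[m]}\).
\item Replace each \(z_t\) by \(z_t+b_t(v'-v)\), using \eqref{gate}.
\end{enumerate}
The stage multiplies the selected register, if any, by \(\mu_{a(i),\omega}\) and leaves the others unchanged. By \eqref{schedule}, the final registers have the required values. The width is \(\cO(W)\) because \(r\le W\), and the depth is
\[
\cO\left(p^2\left(\lambda(n,T)+\left\lceil\frac{M}{p^2W^2}\right\rceil\right)\right)
=\cO\left(\frac M{W^2}+q^2\lambda(n,T)\right).\qedhere
\]
\end{proof}

\section{Optimality}\label{sec:opt}

For labels in an interval, the bound \(W^2L\gtrsim N\) follows by comparing dimensions \cite[Section~3]{YY}. This says nothing about a given finite set. Following \cite{Strassen1974,SS1997}, we use a quantitative substitute: the values of a small network satisfy a polynomial relation with small degrees and small coefficients.

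Call \((t_1,\dots,t_n)\in\bR^n\) \emph{\(D\)-free} if it is not a zero of any nonzero polynomial with coefficients in \(\{-1,0,1\}\) and degree less than \(D\) in each variable. Equivalently, the sums \(\sum_{e\in E}t_1^{e_1}\cdots t_n^{e_n}\) are distinct for distinct sets \(E\subseteq\{0,\dots,D-1\}^n\).

\begin{lemma}\label{lem:count}
Let \(W,D\ge2\), let \(f:\bR\to\bR\) belong to \(\NN(W,L)\), and let \((t_1,\dots,t_n)\) be \(D\)-free. Suppose that each \(t_i\) is either
\begin{enumerate}
\item the value of \(f\) at an integer in \([-n^2,n^2]\), or
\item the zero of a nonconstant affine function that agrees with \(f\) on a nondegenerate interval.
\end{enumerate}
Then \(n\le128\,W^2L(1+\log_DL)\).
\end{lemma}

\begin{proof}
\textbf{(i) Fixing the activation patterns.} The parameter vector \(\Ba\) of \(f\) splits into \(L+1\) groups, one for each affine map, with at most \(m=W(W+1)\) entries in each group. For a fixed activation pattern, the output at \(x\) is \(A(\Ba)x+A'(\Ba)\). Here \(A\) and \(A'\) are integer polynomials of degree at most one in each group.

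Let \(\|\cdot\|_1\) denote the sum of the absolute values of the coefficients. By induction over the layers, \(\|A\|_1,\|A'\|_1\le(W+1)^L\). In case (1), use the pattern at the given integer. In case (2), use the pattern on a subinterval where it is constant, so that \(t_i=-A'(\Ba)/A(\Ba)\). In either case,
\[
t_i=F_i(\Ba)/G_i(\Ba),\qquad G_i(\Ba)\ne0,
\]
where \(F_i,G_i\) are integer polynomials of degree at most one in each group, and
\[
\|F_i\|_1,\|G_i\|_1\le B:=(n^2+1)(W+1)^L.
\]

\smallskip\noindent
\textbf{(ii) Counting polynomials.} For \(E\subseteq\{0,\dots,D-1\}^n\), define
\[
\Phi_E=\sum_{e\in E}\prod_{i=1}^nF_i^{e_i}G_i^{D-1-e_i}.
\]
By \(D\)-freeness, these \(2^{D^n}\) polynomials take distinct values at \(\Ba\). Each has degree at most \(Dn\) in each group, so their monomials belong to a fixed set of size at most
\[
K=\binom{Dn+m}{m}^{L+1}.
\]
Their coefficients are integers of absolute value at most \(D^nB^{Dn}\le(2B)^{Dn}\). There are at most \((4B)^{DnK}\) such polynomials. Hence
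\begin{equation}\label{count}
D^n\le DnK\log_2(4B).
\end{equation}

\smallskip\noindent
\textbf{(iii) Solving for \(n\).} Let \(P=m(L+1)\le4W^2L\) and \(\beta=n/P\). If \(\beta\le32\), we are done, so suppose \(\beta>32\). Then \(\log_2(4B)\le2+2n+WL\le4n\). Since \(P\ge4\),
\[
Dn\log_2(4B)\le4D\beta^2P^2\le(2D\beta)^P.
\]
Also \(K\le(2\mathrm eDn/m)^P=(2\mathrm eD\beta(L+1))^P\). Taking \(P\)-th roots in \eqref{count} gives
\[
D^\beta\le4\mathrm e\beta^2D^2(L+1).
\]
For \(\beta\ge32\), we have \(4\mathrm e\beta^2\le2^{\beta/2-2}\le D^{\beta/2-2}\). Thus \(D^{\beta/2}\le L+1\), and \(\beta\le2(1+\log_DL)\).
\end{proof}

\begin{theorem}\label{thm:lower}
Let \(N\ge3\), \(W,D\ge2\) and \(\delta\le1/N\), and let \(\cY\subset\bR\) be finite. Suppose that \(\NN(W,L)\) memorizes every \(\delta\)-separated dataset of size \(N\) with labels in \(\cY\).
\begin{enumerate}
\item If \(\cY\) contains \(\{p_k^{1/D}:k\in[N]\}\) or \(\{2^{D^j}:0\le j<N\}\), then \(W^2L(1+\log_DL)\gtrsim N\). In particular, this holds for \(\cY=\cA(D,H)\) with \(H\ge N^2\).
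\item If all elements of \(\cY\) have degree at most two, then \(W^2L\log(2L)\gtrsim\min\{N,h(\cY)\}\).
\item If \(|\cY|\ge N^\varepsilon\) with \(\varepsilon>0\), then \(W^2L^2\gtrsim N\) and \(W^2L\gtrsim\sqrt{N\log N}\).
\end{enumerate}
The constants are absolute in (1) and (2), and depend only on \(\varepsilon\) in (3).
\end{theorem}

\begin{proof}
Restricting to a coordinate axis, we may assume \(d=1\). Use the inputs \(i/N\) and rescale the first layer. This shows that any list of \(n\le N\) elements of \(\cY\) equals \(f(1),\dots,f(n)\) for some \(f\in\NN(W,L)\). For (1) and (2), it therefore suffices to find a free list and apply Lemma~\ref{lem:count}.

(1) By Besicovitch's theorem \cite{Besicovitch1940}, the \(D^N\) numbers \(\prod_kp_k^{e_k/D}\) with \(0\le e_k<D\) are linearly independent over \(\bQ\). So the first list is \(D\)-free. It lies in \(\cA(D,N^2)\) because \(p_N\le N^2\). For the second list, the corresponding monomials are distinct powers of two, whose subset sums are distinct.

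(2) Choose elements of \(\cY\) successively, each outside the field generated by the earlier ones. The degree doubles at each step, so there are \(h(\cY)\) steps. By the tower law, the products of subsets of the chosen elements are linearly independent over \(\bQ\). Hence the first \(\min\{N,h(\cY)\}\) of them form a \(2\)-free list.

(3) This part is a consequence of \cite[Theorem~3.2]{YY}. By that theorem, memorizing all \(\delta\)-separated datasets with labels in \([C]\), \(C\ge2\), requires
\begin{equation}\label{YYlower}
W^2L\gtrsim\min\{N,\sqrt{N\log C}\},\qquad W^2L^2\gtrsim\frac{N\log C}{\log N+\log C}.
\end{equation}
Take \(C=\min\{|\cY|,W^2L\}\ge2\). Lemma~\ref{lem:pwl} gives a network that maps \(C\) elements of \(\cY\) onto \([C]\). Thus \(\NN(6W+2,3L)\) memorizes all such datasets, and \eqref{YYlower} holds with other constants. Its first inequality gives \(W^2L\gtrsim\sqrt N\), so \(\log C\gtrsim\log N\). Substituting this into \eqref{YYlower} proves both claims.
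\end{proof}

The second case of Lemma~\ref{lem:count} applies when only the sign of the output is prescribed.

\begin{theorem}\label{thm:sign}
Let \(N,W,D\ge2\). If \(f\in\NN(W,L)\) satisfies \((-1)^jf(2^{-D^j})>0\) for \(0\le j<N\), then \(W^2L(1+\log_DL)\gtrsim N\), with an absolute constant.
\end{theorem}

\begin{proof}
Let \(n=\lfloor(N+1)/3\rfloor\ge N/4\). For \(0\le i<n\), the function \(f\) changes sign on \([2^{-D^{3i+1}},2^{-D^{3i}}]\). Let \(t_i\) be its largest zero in this interval. Immediately to the right of \(t_i\), the function \(f\) is affine and nonconstant, so case (2) of Lemma~\ref{lem:count} applies.

Put \(s_i=-\log_2t_i\in[D^{3i},D^{3i+1}]\). Let \(e\ne e'\) be in \(\{0,\dots,D-1\}^n\), and let \(k\) be the last index at which they differ. Then
\[
\Bigl|\sum_i(e_i-e'_i)s_i\Bigr|\ge D^{3k}-(D-1)\sum_{0\le u<3k}D^u=1.
\]
Thus any two of the monomials \(\prod_it_i^{e_i}\) differ by a factor of at least two. In a nonempty signed sum of distinct monomials, the largest therefore exceeds all the others together. So \((t_0,\dots,t_{n-1})\) is \(D\)-free, and Lemma~\ref{lem:count} completes the proof.
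\end{proof}

We now compare the bounds. Theorem~\ref{thm:lac} is optimal throughout its range, by Theorems~\ref{thm:lower}(1) and~\ref{thm:sign}. In particular, realizing the alternating labeling of the points \(2^{-D^j}\) is as hard as shattering them. It requires \(W^2L\asymp N/\log N\) for \(D=2\), and \(W^2L\asymp N\) for \(D=N\).

When \(L\) is at most polynomial in \(W\), Theorems~\ref{thm:main} and~\ref{thm:lower} establish \eqref{law} and \eqref{law2}. They also give the least value of \(W^2L\) over all widths and depths for the label sets in Table~\ref{tab}. For the third row, note that \(h(\{\sqrt1,\dots,\sqrt N\})\) is the number of primes up to \(N\), which has order \(N/\log N\). The minimum is attained at bounded width in the first two rows, and at \(W\asymp N^{1/3}\) in the others. In the lower bounds on \(W^2L\) we may assume \(L\le N\), so that \(\log(2L)\lesssim\log N\).

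\begin{table}[htbp]
\centering
\caption{Six label sets of size \(N\), for fixed \(d\) and \(\delta=1/N\). The middle column is necessary and sufficient, up to constant factors in \(W\) and \(L\), when \(L\) is at most polynomial in \(W\).}
\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
Labels, \(k\in[N]\) & Condition on width and depth & Order of least \(W^2L\)\\
\midrule
\(k\) \ \cite{Vardi2022,YY} & \(W^2L^2\gtrsim N\) & \(\sqrt{N\log N}\)\\
\(1/k\) & \(W^2L^2\gtrsim N\) & \(\sqrt{N\log N}\)\\
\(\sqrt k\) & \(W^2L^2\gtrsim N\), \ \(W^2L\log(2L)\gtrsim N/\log N\) & \(N/\log^2N\)\\
\(\sqrt{p_k}\) & \(W^2L\log(2L)\gtrsim N\) & \(N/\log N\)\\
\(2^{2^{k-1}}\) & \(W^2L\log(2L)\gtrsim N\) & \(N/\log N\)\\
\(p_k^{1/N}\) & \(W^2L\gtrsim N\) & \(N\)\\
\bottomrule
\end{tabular}
\end{table}

Finally, we apply the results to the exact representation of a function. The linear spline that interpolates \(x^2\) at \(1,\dots,N\) has a network with \(\cO(\log N)\) parameters \cite{Yarotsky2017}. Counting linear pieces therefore cannot give a larger lower bound for any spline with these knots.

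\begin{corollary}
Let \(g_N\) be the linear spline on \([1,N]\) that interpolates \(\sqrt x\) at the integers. The least value of \(W^2L\) for which some \(f\in\NN(W,L)\) equals \(g_N\) on \([1,N]\) has order \(N/\log^2N\).
\end{corollary}

\begin{proof}
For the lower bound, let \(n\) be the number of primes up to \(N\). Apply Lemma~\ref{lem:count} to the \(2\)-free list \(f(p_1),\dots,f(p_n)\), using \(p_n\le n^2\).

For the upper bound, the proof of Theorem~\ref{thm:main}(3) gives a multiplier \(G\) for \(\sqrt1,\dots,\sqrt N\) of width \(\cO(N^{1/3})\) and depth \(\cO(N^{1/3}/\log^2N)\). For \(\rho\in\{0,1,2,3\}\), let \(\tau_\rho(x)\) be the distance from \(x\) to \(\rho+4\bZ\). On \([0,N]\), this sawtooth has a network of bounded width and depth \(\cO(\log N)\) \cite{Telgarsky2016}. Indeed, start from \(u=x-\rho+4\) and apply \(u\mapsto2^{j-1}-|u-2^{j-1}|\) for \(j=\lceil\log_2(N+4)\rceil,\dots,2\). For \(x\in[1,N]\), put
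\[
v_\rho=\sigma(1-\tau_\rho(x)),\qquad k_\rho=x-1+\tau_\rho(x-1).
\]
If \(v_\rho>0\), then \(k_\rho\) is the integer \(k\in[N]\) with \(k\equiv\rho\pmod4\) and \(|x-k|<1\). If \(v_\rho=0\), then \(G(k_\rho,v_\rho)-G(k_\rho,0)=0\), whatever the value of \(k_\rho\). Hence
\[
\sum_{\rho=0}^3\bigl(G(k_\rho,v_\rho)-G(k_\rho,0)\bigr)=\sum_{k=1}^N\sqrt k\,\sigma(1-|x-k|)=g_N(x).\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:con}

The size of a finite label set does not determine the cost of exact memorization. Between the capacity \(W^2L^2\) for rational labels and the capacity \(W^2L\) for real labels lies the capacity \(W^2L(1+\log_DL)\) for labels of degree at most \(D\). The upper bounds rest on the fact that a ReLU network can compute high powers of any of the reals it stores, at a constant-factor cost in size.

Two questions remain open. First, for general algebraic labels our construction gains a factor \(\log_D\min\{W,L\}\), while the lower bound allows \(\log_DL\). These differ when the depth is superpolynomial in the width. For example, we do not know whether networks of bounded width and depth \(o(N)\) can output \(\sqrt{p_1},\dots,\sqrt{p_N}\). Second, for \(D\ge3\) we have determined the cost of the full set \(\cA(D,H)\), but not that of each of its subsets. It is natural to ask whether \eqref{law2} holds for every fixed degree.

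\end{document}
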